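\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\title{Pruning Hides Arbitrary Feature Maps Behind Average Pooling:\\
The Exact Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning criteria often see a convolutional network only through its pooled output. Li, Li, Qian and Wang showed that removing a fraction $p<0.11$ of a random linear convolutional network can change this output by $O(p^{3/2})$ and the feature map by $\Omega(p^{1/2})$. We determine how far this separation goes. For width $m$, depth $L+1$, $c$ input channels and any $p\in(0,1)$, the smallest pooled error that pruning attains uniformly over inputs is
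\[
\exp\Big(-\big(1+o(1)\big)\,\frac{\kappa m}{c}\,\max\big\{LH(p),\,H(\max\{p,\tfrac12\})\big\}\Big).
\]
Here $H$ is the binary entropy, and $\kappa$ is $1$ for kernel pruning and the kernel size for weight pruning. The optimum is attained while the relative error of the feature map tends to infinity. We also find the exact exponential precision to which pruning can install an arbitrary feature map, and show that the critical pruning rate for the separation has order $1/m$.
\end{abstract}

\section{Introduction}

A backbone is usually pruned on a classification task and then reused for detection or segmentation. Classification reads the spatial average of the last feature map, while the other two tasks read the map itself. Tickets found on ImageNet are known to transfer only partly to such tasks \cite{girish}. It is therefore useful to know how much the pooled output of a pruned network reveals about its feature map.

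Li et al.\ \cite{li} studied this question for a linear convolutional neural network (LCNN) with Gaussian weights. Their Theorem~3.1 states that, for $p<0.11$ and with high probability, a fraction $p$ of the weights can be removed so that the relative pooled error is below $C_1p^{3/2}$ and the relative feature error is above $C_2p^{1/2}$. Their mask deletes the kernels whose entries have a small sum. For fixed $p$ both bounds are constants. This leaves open that a strict enough test of the pooled output would protect the feature map.

We show that in a wide network no such test helps, on the exponential scale. We compute the smallest pooled error that any mask of a given rate can achieve, and we achieve it with a mask that destroys the feature map. The optimum comes from one of two mechanisms. The first uses the masks of all layers jointly. The second concentrates the pruning in some filters of the last layer and leaves the others exact. The main difficulty is the first mechanism: layers cannot correct the error one after another, because changing any mask erases the precision obtained so far.

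Our contributions are the following.
\begin{itemize}
\item We find the exact exponent of the pooled error for every $p\in(0,1)$, for both kernel and weight pruning. The bound $C_1p^{3/2}$ becomes exponentially small in the width, and $C_2p^{1/2}$ becomes any $o(\sqrt m)$ (Theorem~\ref{th:main}).
\item We show that the new feature map can be prescribed, and give the sharp threshold for the precision (Theorem~\ref{th:target}).
\item We show that the separation appears as soon as $pm\to\infty$, and that no mask harms the feature map when $pm\to0$ (Theorem~\ref{th:rate}).
\end{itemize}

\section{Related Work}

\textbf{Transfer of Winning Tickets.}
The lottery ticket hypothesis is due to \cite{frankle}, and the transfer of tickets was examined experimentally in \cite{morcos,girish}. The model and the question of this paper come from \cite{li}, which is the closest earlier work. We know of no later sharpening of its LCNN theorem.

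\textbf{Strong Lottery Tickets.}
A large random network can be pruned to approximate any much smaller one \cite{malach}. Pensia et al.\ \cite{pensia} linked this to random subset sums and obtained a width overhead logarithmic in the inverse error. Later work treats convolutions \cite{dacunha,burkholz}, structured pruning \cite{structured}, quantization \cite{kumar} and prescribed sparsity \cite{natale}, where the binary entropy already appears. These results suggest that some exponentially small pooled error is possible. They solve a separate subset sum problem for each target weight or filter, with unspecified constants, so they do not identify the exponent or its dependence on depth.

\textbf{Random Subset Sums.}
Sharp exponential rates for balancing independent numbers and vectors are classical \cite{kklo,costello,turner}, and they are the one-filter analogue of our term $H(1/2)=\log2$. We borrow three ideas from this area. The first is to repair a rounded linear program by a random subset sum \cite{dyer,borst}. The second is to run a second moment argument over subsets with controlled overlaps \cite{becchetti}. The third is Lueker's repeated squaring of the uncovered volume \cite{lueker}. Our determinant inequality is an instance of the capacity bound for doubly stochastic operators \cite{gurvits}.

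\section{The Pooled Output Does Not Control the Feature Map}

\subsection{Preliminary}

\textbf{Network.}
Fix integers $c,s,L\ge1$ and $D\ge2$, and let $K=2s+1$. As in \cite{li}, an LCNN maps $x\in\R^{c\times D}$ to
\[
\cC(x)=W^L*W^{L-1}*\dots*W^0*x ,
\]
where $*$ is circular convolution. We take $W^0\in\R^{m\times c\times K}$ and $W^l\in\R^{m\times m\times K}$ for $l\ge1$, with independent $\mathcal N(0,1)$ entries. Relative errors do not depend on the choice of variance. The operator $P_a$ averages over the $D$ positions, and $x^\circ$ denotes $x$ with its spatial average subtracted.

\textbf{Masks.}
A \emph{unit} is a whole kernel in \emph{kernel pruning} ($\kappa=1$) and a single entry in \emph{weight pruning} ($\kappa=K$). There are $N=\kappa(cm+Lm^2)$ units. A mask sets some units to zero and yields a network $\cC'$. Its \emph{rate} is the fraction of units removed, and its \emph{pooled error} is
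\[
\varepsilon(\cC')=\sup_{x:\,P_ax\ne0}\frac{\|P_a\cC(x)-P_a\cC'(x)\|}{\|P_a\cC(x)\|}.
\]

\textbf{Filters.}
We identify a kernel with a polynomial of degree at most $2s$ in the cyclic shift $z$. Let $E_l$ be the space of $\R^c$-valued polynomials of degree at most $2s(l+1)$, with the Euclidean norm on coefficients. Its dimension is $d_l=c(2s(l+1)+1)$. Put
\[
X^l=W^l(z)\cdots W^0(z)\in E_l^m,\qquad F=X^L,\qquad E=E_L,\qquad d=d_L .
\]
Up to a fixed shift, $\cC(x)=F(z)x$. Also $P_a\cC(x)=F(1)P_ax$. We write $F'$ for the filter of $\cC'$. For $y\in E_l$, let $\bar y=y$ in kernel pruning and $\bar y=y(1)$ in weight pruning. The image of this map is $\bar E_l$, of dimension $\bar d_l$, and $\bar E=\bar E_L$.

\textbf{Asymptotics.}
Limits are taken as $m\to\infty$, and w.h.p.\ means with probability tending to one. Logarithms are natural, and $H(p)=-p\log p-(1-p)\log(1-p)$. ``Rate $p+o(1)$'' refers to some deterministic error sequence in existence statements, and to any such sequence in impossibility statements.

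\subsection{Optimal Pruning in LCNN}

Define
\[
\Psi(p)=\max\big\{LH(p),\ H(\max\{p,\tfrac12\})\big\}.
\]

\begin{theorem}\label{th:main}
Fix $p\in(0,1)$ and $a>0$.
\begin{enumerate}
\item[(i)] If $a<\kappa\Psi(p)/c$ and $\omega=o(\sqrt m)$, then w.h.p.\ some mask of rate $p+o(1)$ satisfies
\begin{equation}\label{eq:sep}
\varepsilon(\cC')\le e^{-am}
\qquad\text{and}\qquad
\frac{\|\cC(x)-\cC'(x)\|}{\|\cC(x)\|}\ge\omega\,\frac{\|x^\circ\|}{\|x\|}\quad\text{for all }x\ne0 .
\end{equation}
\item[(ii)] If $a>\kappa\Psi(p)/c$, then w.h.p.\ every mask of rate $p+o(1)$ has $\varepsilon(\cC')>e^{-am}$.
\end{enumerate}
\end{theorem}

One mask serves all inputs. A factor such as $\|x^\circ\|/\|x\|$ is needed, since the two relative errors coincide on spatially constant inputs. Part (ii) assumes nothing about the feature map, so destroying it costs nothing in the exponent. For $L\ge2$ there is a transition at the solution $p<1/2$ of $LH(p)=\log2$. Below it, the exponent depends neither on the rate nor on the depth. The proof is in Appendix~\ref{app:main}.

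\subsection{Prescribing the Feature Map}

Let $V=V_m$ be a deterministic symmetric convex subset of the unit ball of $\bar E$. A mask \emph{$(V,A)$-matches} a target $T\in E^m$ if every row $y$ of $F'-T$ satisfies $\|y\|\le m^{-A}$ and $\bar y\in V$. For scale, a typical row of $F$ has norm of order $m^{L/2}$.

\begin{theorem}\label{th:target}
Fix $p\in(0,1)$, $\eta>0$ and $A\ge1$, and let $1\le\omega=o(\sqrt m)$. Consider all targets whose rows have norm at most $\omega m^{L/2}$.
\begin{enumerate}
\item[(i)] If $\vol V\ge e^{-(\kappa LH(p)-\eta)m}$, then w.h.p.\ every target is $(V,A)$-matched by a mask of rate $p+o(1)$.
\item[(ii)] If $\vol V\le e^{-(\kappa LH(p)+\eta)m}$, then for large $m$ and any weights, some target is $(V,A)$-matched by no such mask.
\end{enumerate}
\end{theorem}

The target may depend on the weights. For example, $T=z^{s(L+1)}F(1)$ turns the network into a pointwise convolution with the same pooled output. Only the volume of $V$ matters. Thus, for $a\ge b\ge0$, kernel pruning reaches all targets with error $e^{-bm}$ before pooling and $e^{-am}$ after pooling if
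\[
c\,\big(a+2s(L+1)b\big)<LH(p),
\]
and fails to do so under the opposite strict inequality. The proof is in Appendix~\ref{app:target}.

\subsection{The Critical Pruning Rate}

\begin{theorem}\label{th:rate}
Let $p=p_m\to0$.
\begin{enumerate}
\item[(i)] If $pm\to\infty$, $\omega=o(\sqrt{pm})$ and $0<a<(\kappa\log2)/c$ is fixed, then w.h.p.\ some mask of rate at most $p$ satisfies \eqref{eq:sep}.
\item[(ii)] If $pm\to0$, then w.h.p.\ every mask of rate at most $p$ satisfies, for all $x$,
\[
\|\cC(x)-\cC'(x)\|\le C\sqrt{pm\log(e/(pm))}\;\|\cC(x)\|,
\]
where $C$ depends only on $c,s,L$.
\end{enumerate}
\end{theorem}

So it suffices to remove slightly more than $m$ of the roughly $Lm^2$ kernels. The proof is in Appendix~\ref{app:rate}.

\section{Method}

We split each hidden layer into a main part and a reserve of $o(m)$ channels. The masks that attain the exponent $LH(p)$ are built in three stages.

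$i$) Grow a family of hidden filters. Each layer multiplies the size of the family by the number of its masks, up to lower-order terms in the exponent. We control nearly dependent pairs through determinants and discard the worst ones. Convolution can amplify a near dependence, but by less than the entropy that the new layer supplies.

$ii$) Reach most targets. In the last layer the reserve produces an approximate lattice of shifts. Summing over these shifts flattens the Gaussian densities, so the second moment of the weighted number of solutions is asymptotic to its squared mean.

$iii$) Reach all targets. Each further part of the reserve roughly squares the fraction of targets missed. After $O(\log m)$ rounds, the missed set is too small to contain a translate of the tolerance region.

To attain the exponent $\log2$ we skip the first stage. We prune half of each of about $2pLm$ filters in the last layer and leave everything else intact.

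These arguments prove existence only. Inverse polynomial accuracy is constructive in real arithmetic. Fix any main mask of the form used below and correct each output row by Lemma~\ref{lem:pool}. This takes a linear program and searches over subsets of bounded size. For every fixed $A$ it gives \eqref{eq:sep} in polynomial time, with $m^{-A}$ in place of $e^{-am}$.

\section{Conclusion}

We determined the exponent of the best pooled error of a pruned random LCNN, and showed that it is compatible with a diverging feature error. This strengthens the case made in \cite{li} for pruning criteria that inspect spatial information. Our results concern linear networks at initialization, with equal widths and a fixed number of input channels. We do not treat finetuning, and we do not know an efficient algorithm that reaches the optimal exponent.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

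The letters $C$ and $\gamma$ denote large and small positive constants. They may change from line to line and depend only on the fixed parameters. Put $t=\lceil\sqrt m\rceil$.

A centered Gaussian vector of fixed dimension is \emph{tame} if its covariance lies between $m^{-C}I$ and $m^CI$. Given the upper bound, this is equivalent to having density at most $m^{C}$, for a possibly different $C$. For independent tame $Z_1,\dots,Z_b\in\R^b$,
\begin{equation}\label{eq:det}
\Prb\big(|\det(Z_1,\dots,Z_b)|\le\epsilon\big)\le m^C\epsilon^{1/b},
\end{equation}
because some $Z_i$ must then lie within $\epsilon^{1/b}$ of the span of its predecessors.

Let $S_j$ be multiplication by $z^j$. If $w_i$ are independent Gaussian kernels and $X_i$ are fixed vector polynomials, then $\sum_iw_iX_i$ has covariance
\begin{equation}\label{eq:cov}
\Phi(\Sigma)=\sum_{j=0}^{2s}S_j\Sigma S_j^{\top},\qquad\text{where }\Sigma=\sum_iX_iX_i^{\top}.
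\end{equation}
Note that $I\preceq\Phi(I)\preceq KI$. Induction on $l$ and the law of large numbers give the following w.h.p. Given the earlier layers, the rows of $X^l$ are i.i.d.\ centered Gaussian with covariance between $\gamma m^lI$ and $Cm^lI$. Their Gram matrix $\sum_iX^l_i(X^l_i)^{\top}$ lies between $\gamma m^{l+1}I$ and $Cm^{l+1}I$. In particular, w.h.p.\ all rows of $X^l$ have norm at most $m^{l/2}\log m$, and for all $x$,
\begin{equation}\label{eq:scale}
\|\cC(x)\|\asymp m^{(L+1)/2}\|x\|,\qquad\|P_a\cC(x)\|\asymp m^{(L+1)/2}\|P_ax\|.
\end{equation}

\subsection{Three Lemmas}

\begin{lemma}\label{lem:conv}
Let $\Sigma$ be positive definite on the space of polynomials of degree at most $a$ with values in a fixed Euclidean space. Then $\det\Phi(\Sigma)\ge\gamma(\det\Sigma)^{\rho}$, where $\rho=(a+2s+1)/(a+1)$.
\end{lemma}

\begin{proof}
Put $b=2s$. Let $D_a$ multiply the coefficient of $z^i$ by $\binom ai^{1/2}$, and set $A_j=\binom bj^{1/2}D_{a+b}^{-1}S_jD_a$. Vandermonde's identity gives $\sum_jA_jA_j^{\top}=I$. The beta integral gives
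\[
\sum_{j=0}^b\frac{\binom ai\binom bj}{\binom{a+b}{i+j}}=(a+b+1)\binom ai\int_0^1u^i(1-u)^{a-i}\,du=\rho ,
\]
so $\sum_jA_j^{\top}A_j=\rho I$.

Let $\Gamma=D_a^{-1}\Sigma D_a^{-1}$ and $\Gamma'=\sum_jA_j\Gamma A_j^{\top}$ have orthonormal eigenvectors $e_\alpha,f_\beta$ and eigenvalues $\sigma_\alpha,\sigma'_\beta$. Then $\sigma'_\beta=\sum_\alpha\pi_{\beta\alpha}\sigma_\alpha$ with $\pi_{\beta\alpha}=\sum_j\langle f_\beta,A_je_\alpha\rangle^2$. The rows of $\pi$ sum to $1$ and its columns sum to $\rho$. By concavity, $\log\det\Gamma'\ge\rho\log\det\Gamma$. Finally $\Gamma'\preceq2^bD_{a+b}^{-1}\Phi(\Sigma)D_{a+b}^{-1}$.
\end{proof}

Let $Z$ be a matrix with $n$ rows in $\R^b$, where $b$ is fixed and $m-o(m)\le n\le m$. Let $v(Z)$ be the largest $v$ for which $Z$ has $t$ disjoint $b$-tuples of rows, each with $|\det|\ge v$. Put
\[
\varphi(Z)=\max\{1,1/v(Z)\}\in[1,\infty].
\]

\begin{lemma}\label{lem:ball}
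Suppose the rows of $Z$ are independent and row $i$ has density at most $B_i\in[1,\infty]$, where $B_i=\infty$ imposes no condition. Uniformly in $1\le x\le e^{Cm}$,
\[
\Prb(\varphi(Z)\ge x)\le e^{o(m^2)}\prod_i\min\{1,B_i/x\},\qquad
\E\min\{\varphi(Z),x\}^m\le e^{o(m^2)}\prod_i\min\{B_i,x\}.
\]
\end{lemma}

\begin{proof}
The first bound is trivial for $x=1$. Suppose $\varphi(Z)\ge x>1$. A maximal collection of disjoint tuples with $|\det|>1/x$ has fewer than $t$ members. The set $J$ of remaining rows has $|J|\ge n-tb$, and all its $b\times b$ minors are at most $1/x$ in absolute value.

Choose a $b$-tuple $I\subset J$ with the largest $|\det|$. If this determinant is nonzero, Cramer's rule puts every row of $J$ in $\{\sum_{i\in I}\theta_iZ_i:|\theta_i|\le1\}$. Otherwise, choose $I$ so that its span, a null set, contains every row of $J$. In both cases the rows of $J\setminus I$ lie in a set of volume at most $2^b/x$ that is determined by the rows in $I$. A union bound over $I$ and $J$ gives
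\[
\Prb(\varphi(Z)\ge x)\le\sum_{I,J}\prod_{i\in J\setminus I}\min\{1,2^bB_i/x\}\le4^n2^{bn}x^{tb+b}\prod_i\min\{1,B_i/x\}.
\]
The prefactor is $e^{O(m^{3/2})}$. For the second bound, apply the first to each term of $\sum_y(2y)^m\Prb(\varphi(Z)\ge y)$, where $y$ runs over the powers of two in $[1,x]$, and use $y^{m-n}=e^{o(m^2)}$.
\end{proof}

\begin{lemma}\label{lem:pool}
Let $G_1,\dots,G_\nu\in\R^d$ be independent centered Gaussian vectors with covariances between $\gamma I$ and $CI$, where $\sqrt m\le\nu\le m$. There is $\gamma'>0$ such that, for every fixed $A>0$ and large $m$, the following holds with probability at least $1-m^{-3}$. Every point of norm at most $\gamma'\nu$ is within $m^{-A}$ of a subset sum of the $G_j$.
\end{lemma}

\begin{proof}
Every failure probability below is smaller than any power of $m$. First, all $\|G_j\|\le\log m$. Consider the first half of the vectors. For a unit vector $v$, each $\langle G_j,v\rangle$ exceeds a positive constant with probability at least $1/4$. Hoeffding's inequality and a $1/m$-net give $\sum_j\langle G_j,v\rangle_+\ge\gamma'\nu$ for all unit $v$. This sum is the support function of $\sum_j[0,1]G_j$. Hence each $y$ with $\|y\|\le\gamma'\nu$ equals $\sum_j\theta_jG_j$ with $\theta_j\in[0,1]$. An extreme solution has at most $d$ fractional coordinates. Rounding it leaves an error of norm at most $d\log m$, which we split into $\lceil d\log m\rceil$ pieces of norm at most one.

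From the second half, assign to each piece $b=\lceil m^{1/5}\rceil$ batches of $b$ vectors, all disjoint. Let $\epsilon=m^{-A-1}$, and fix a constant $r$ with $\binom br\epsilon^d\ge1$ for large $m$. For a fixed point of the unit ball, let $Z$ count the $r$-subsets of one batch whose sum is within $\epsilon$ of that point. Then $\E Z\asymp\binom br\epsilon^d$. Each of two distinct $r$-subsets has an element outside the other, so their sums have bounded joint density. Thus $\E Z^2\le\E Z+C(\E Z)^2$, and $\Prb(Z>0)\ge\gamma$. All $b$ batches fail with probability at most $e^{-\gamma b}$. A union bound over an $\epsilon$-net shows that every possible piece is approximated within $2\epsilon$.
\end{proof}

\subsection{A Large Family of Hidden Filters}

Fix $q\in(0,1)$ and put $h=\kappa H(q)$. Let $m/\log m\le k=o(m)$. In each hidden layer, call $n=m-k$ channels \emph{main} and the others \emph{reserve}. In this subsection, main channels of layers $l\ge1$ receive input only from main channels.

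\textbf{Codewords.}
A row has $\kappa n$ units attached to main input channels. Unit $e$ is attached to channel $j(e)$. Let $\cA$ be a maximal family of sets of $w=\lfloor(1-q)\kappa n\rfloor$ such units with $|\mu\setminus\mu'|\ge Kd$ for all distinct $\mu,\mu'\in\cA$. A codeword $\mu\in\cA$ lists the units that are kept. By maximality,
\[
m^{-C}\binom{\kappa n}{w}\le|\cA|=e^{hm+o(m)}.
\]
We say that $\mu$ \emph{meets} a set of channels if it contains a unit attached to each of them.

A layer mask $M=(\mu_i)$ in $\cA^n$ or $\cA^m$ is \emph{spread} if, for any $t$ disjoint sets of at most $2d$ main channels, all but at most $t$ of the $\mu_i$ meet one of the sets. A fraction $1-o(1)$ of layer masks is spread. Indeed, the uniform law on $\cA$ is at most $m^C$ times the law that keeps units independently with probability $w/(\kappa n)$. So a random codeword meets none of $t$ given sets with probability at most $e^{-\gamma t}$. The union bound over the sets and the failing rows is $(m+1)^{2dt}m^te^{-\gamma t^2}=o(1)$.

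\textbf{One Layer.}
Call $X\in E_l^n$ \emph{regular} if its rows have norm at most $m^{l/2}\log^{l+1}m$ and any $\bar d_l$ rows of $\bar X$ have $|\det|\ge m^{-C_l}$. The constants $C_0,C_1,\dots$ are chosen successively, each large enough.

For $l\ge1$ and $X\in E_{l-1}^n$, row $i$ of layer $l$ outputs
\[
Y_i(X,\mu)=\sum_{e\in\mu}w_{ie}X_{j(e)} ,
\]
where $w_{ie}$ is a Gaussian kernel or a Gaussian multiple of a monomial. Put $\rho_l=\bar d_l/\bar d_{l-1}$, so that $1\le\rho_l\le1+1/l$. Write $(\bar X,\bar X')$ for the $n\times2\bar d_{l-1}$ matrix formed by concatenating rows, and $\varphi(X,X')$ for its value of $\varphi$. For regular $X,X'$ we have two facts.
\begin{enumerate}
\item[(a)] $\bar Y_i(X,\mu)$ is tame. If $\mu\ne\mu'$, the pair $(\bar Y_i(X,\mu),\bar Y_i(X',\mu'))$ is tame.
\item[(b)] If $\mu$ meets a tuple of rows of $(\bar X,\bar X')$ with $|\det|\ge v>0$, then $(\bar Y_i(X,\mu),\bar Y_i(X',\mu))$ has density at most $Cv^{-\rho_l}$.
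\end{enumerate}
For (b), select one unit for each channel of the tuple and condition on the other units. In kernel pruning, apply \eqref{eq:cov} and Lemma~\ref{lem:conv} to $\R^{2c}$-valued polynomials. In weight pruning, what remains is the image of a standard Gaussian vector under a matrix with $|\det|\ge v$.

The same argument, applied to $X$ alone, shows that the barred sum over any $Kd$ or more units has density at most $m^C$. Apply this to $\mu\setminus\mu'$ and $\mu'\setminus\mu$, conditionally on the weights in $\mu\cap\mu'$, to obtain (a).

\textbf{Families.}
Call a pair $X,X'$ \emph{separated} if every codeword meets a tuple of rows of $(\bar X,\bar X')$ with $|\det|\ge e^{-hm/4}$. A \emph{family of order $0$} is a single regular matrix. For $r\ge1$, a \emph{family of order $r$} is an indexed family $\cF$ of regular matrices such that:
\begin{enumerate}
\item[(F1)] $|\cF|=e^{rhm^2+o(m^2)}$;
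\item[(F2)] $\varphi(X,X')\le e^{rhm}$ for distinct members, and $\sum_{X\ne X'}\varphi(X,X')^m\le e^{o(m^2)}|\cF|^2$;
\item[(F3)] at most $e^{-\gamma m^2}|\cF|^2$ pairs of distinct members are not separated.
\end{enumerate}
For distinct members of a family of order $l-1$, (F2) gives
\begin{equation}\label{eq:amp}
\varphi(X,X')^{\rho_l}\le\varphi(X,X')\,e^{(1-1/l)hm}.
\end{equation}

\begin{lemma}\label{lem:family}
For $0\le l\le L-1$, w.h.p.\ there is a family of order $l$ in $E_l^n$, determined by layers $0,\dots,l$, whose members are outputs of the main part under masks from $\cA^n$ in layers $1,\dots,l$.
\end{lemma}

\begin{proof}
For $l=0$ use \eqref{eq:det} and a union bound over tuples. Now condition on the layers before $l$, and let $\cF$ be the family of order $l-1$. A \emph{candidate} is a pair $(X,M)$ with $X\in\cF$ and $M\in\cA^n$ spread. Its output $Y$ has independent rows $Y_i(X,\mu_i)$. There are $e^{lhm^2+o(m^2)}$ candidates.

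Each row has covariance at most $Cm^l\log^{2l}m\cdot I$. By Gaussian tails, (a) and \eqref{eq:det}, each output is regular with probability $1-o(1)$. So w.h.p.\ at least half of the outputs are regular.

Put $x=e^{lhm}$. Fix $(X,M)$ and $X'$. Apply Lemma~\ref{lem:ball} to $(\bar Y,\bar Y')$ and sum over all $M'\in\cA^n$. By (a),
\[
\sum_{M'}\E\min\{\varphi(Y,Y'),x\}^m\le e^{o(m^2)}\prod_{i=1}^n\big(m^C|\cA|+\min\{B_i,x\}\big),
\]
where $B_i$ bounds the density of row $i$ when $\mu_i'=\mu_i$. If $X=X'$, the right side is at most $e^{lhm^2+o(m^2)}$. If $X\ne X'$, then (b), \eqref{eq:amp} and the spread property allow $B_i\le Ce^{hm}\varphi(X,X')$ for all but $t$ rows. The right side is then at most $e^{hm^2+o(m^2)}\varphi(X,X')^m$. Sum over $X,M,X'$ using (F1) and (F2), and apply Markov's inequality. W.h.p.,
\begin{equation}\label{eq:energy}
\sum_{\text{pairs of candidates}}\min\{\varphi(Y,Y'),x\}^m\le e^{2lhm^2+o(m^2)}.
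\end{equation}
Join two candidates with regular outputs if $\varphi(Y,Y')>x$. By \eqref{eq:energy}, this graph has average degree at most $e^{o(m^2)}$. Tur\'an's theorem gives an independent set of size $e^{lhm^2-o(m^2)}$. It satisfies (F1) and (F2).

For (F3), put $\alpha=(1-q)/3$. Every codeword meets a set of at least $2\alpha m$ channels. The fraction of candidate pairs for which $M$ and $M'$ agree in more than $\alpha m$ rows is at most $C2^n|\cA|^{-\alpha m}\le e^{-\gamma m^2}$. Take any other pair and any codeword. By (a), the codeword meets $\gamma m$ disjoint tuples of independent tame rows of $(\bar Y,\bar Y')$. By \eqref{eq:det}, all their determinants are below $e^{-hm/4}$ in absolute value with probability at most $e^{-\gamma m^2}$. A union bound over $\cA$ and Markov's inequality show that, w.h.p., at most a fraction $e^{-\gamma m^2}$ of candidate pairs is not separated. Passing to the independent set increases this fraction by a factor of at most $e^{o(m^2)}$.
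\end{proof}

\subsection{The Last Layer}

\begin{proposition}\label{prop:cover}
Fix $q\in(0,1)$, $\eta>0$, $A\ge1$ and $r\in\{0,L-1\}$. Let $h=\kappa H(q)$, $\omega=o(\sqrt m)$ and $\vol V\ge e^{-((r+1)h-\eta)m}$. W.h.p.\ every $T\in E^m$ with rows of norm at most $\omega m^{L/2}$ is $(V,A)$-matched by a mask of the following form. It removes a fraction $q+o(1)$ of every row of layer $L$, a fraction $q+o(1)$ of each of the layers $1,\dots,r$, and nothing else.
\end{proposition}

\begin{proof}
\textbf{Step 1: the reserve.}
Choose $k=o(m)$ with $k\ge m/\log m$ and $\omega m^{L/2}=o(k^{(L+1)/2})$.

If $r=0$, leave the hidden layers intact and put $\tau=m^{(L-1)/2}$. The main rows of $X^{L-1}$ are regular w.h.p.\ by \eqref{eq:det}, and they form a family $\cF$ of order $0$.

If $r=L-1\ge1$, remove all units between main and reserve channels in layers $1,\dots,L-1$. This costs $o(m^2)$ units. Take $\cF$ from Lemma~\ref{lem:family}. The reserve is then an unpruned network of width $k$, and we put $\tau=k^{(L-1)/2}$.

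In both cases the reserve filters at level $L-1$ do not depend on the member of $\cF$. W.h.p.\ they are conditionally i.i.d.\ Gaussian with covariance between $\gamma\tau^2I$ and $C\tau^2I$. Split them into groups of $d_{L-1}$. W.h.p.\ at least $\gamma k$ groups have Gram matrix between $\gamma\tau^2I$ and $C\tau^2I$, and we use only these groups. Condition on layers $0,\dots,L-1$. By \eqref{eq:cov}, keeping the kernels from one group to one output row adds to that row a Gaussian vector in $E$ with covariance between $\gamma\tau^2I$ and $C\tau^2I$. These vectors are independent across groups and rows.

Put $Q=m^{0.6}\tau$, $J=\lceil10\log m\rceil$ and $\lambda=m^{-A'}$, where the constant $A'\ge A+1$ is chosen below. Let $\Lambda=\lambda\mathbb Z^d\cap[-4Q,4Q]^d$. Set aside, disjointly, a large pool containing half of the groups, small pools $0,\dots,J$ of $\lceil m^{0.7}\rceil$ groups each, and single groups $1,\dots,J$. By Lemma~\ref{lem:pool}, w.h.p.\ the following holds in every row $i$.
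\begin{itemize}
\item The large pool approximates every point of norm at most $\omega m^{L/2}$ within $\lambda$.
\item For each $\ell\in\Lambda$, small pool $j$ has a subset sum $\sigma_{ij}(\ell)$ within $\lambda$ of $\ell$.
\end{itemize}
Condition on the pools. Let $U=([-Q,Q]^d)^m$. Because of the large pool, it suffices to match all targets in $\frac12U$ without using that pool.

\textbf{Step 2: flattening.}
Let $\Pi$ be the orthogonal projection of $E$ onto the null space of $y\mapsto\bar y$. In kernel pruning $\Pi=0$. Introduce independent auxiliary vectors $\xi_{i,\mu}\sim\mathcal N(0,m^{-2A-4}\Pi)$ for $i\le m$ and $\mu\in\cA$. There are $e^{O(m)}$ of them, so w.h.p.\ all have norm at most $m^{-A-1}$. Set
\[
u_i(X,\mu)=Y_i(X,\mu)+\xi_{i,\mu}.
\]
By (a), this vector is tame in $E$: its barred part has density at most $m^C$, and $\xi_{i,\mu}$ supplies the remaining directions. Likewise $(u_i(X,\mu),u_i(X',\mu'))$ is tame in $E^2$ when $\mu\ne\mu'$.

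The standard deviations are at most $Cm^{L/2}\log^Lm\le Qm^{-0.05}$, so the mass of $u_i$ outside $[-Q,Q]^d$ is $O(m^{-3})$. A tame density has gradient at most $m^C$, and $Q\le m^C$. We can therefore fix $A'$ so large that comparison with the integral gives
\begin{equation}\label{eq:riemann}
\lambda^d\sum_{\ell\in\Lambda}f\big(y-\sigma_{ij}(\ell)\big)=1+O(m^{-3})\qquad\text{whenever }\|y\|_\infty\le2Q .
\end{equation}
Here $f$ is the density of any $u_i(X,\mu)$ or of the vector added by a single group. The analogous estimate over $\Lambda^2$ holds for the joint densities with $\mu\ne\mu'$.

Let $B=\{y\in E:\bar y\in\frac\lambda2V,\ \|\Pi y\|\le\frac\lambda2\}$. This set is symmetric and convex, it lies in the ball of radius $\lambda$, and $\vol B\ge m^{-C}\vol V$.

\textbf{Step 3: most targets.}
Fix $y\in U$ and define
\[
g_i(u)=\frac{\lambda^d}{\vol B}\sum_{\ell\in\Lambda}\mathbf 1\{u+\sigma_{i0}(\ell)-y_i\in B\},\qquad
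Z=\avg_{X,M}\ \prod_{i=1}^mg_i\big(u_i(X,\mu_i)\big),
\]
where $X\in\cF$ and $M\in\cA^m$ is spread. Write $u=u_i(X,\mu)$ and $u'=u_i(X',\mu')$. Averaging \eqref{eq:riemann} over $y_i+B$ gives $\E g_i(u)=1+O(m^{-3})$. In the same way, $\E g_i(u)g_i(u')=1+O(m^{-3})$ if $\mu\ne\mu'$. The rows are independent, so $\E Z=1+o(1)$.

If $\mu=\mu'$ and $(\bar u,\bar u')$ has density at most $B_i$, then
\[
\E g_i(u)g_i(u')\le m^C\min\{B_i,1/\vol V\}.
\]
Indeed, $g_i\le m^C/\vol V$. Also, dropping the condition on $\Pi$ bounds $g_i(u)$ by a function of $\bar u$ whose integral is at most $m^C$. Extending the average over $M'$ to all of $\cA^m$, we get
\begin{equation}\label{eq:second}
\E Z^2\le(1+o(1))\avg_{X,X',M}\ \prod_{i=1}^m\Big(1+O(m^{-3})+\frac{m^C}{|\cA|}\min\{B_i,1/\vol V\}\Big).
\end{equation}
The last summand in each factor is always at most $e^{(rh-\eta/2)m}$. For $r=0$ this already gives $\E Z^2\le1+o(1)$. For $r=L-1\ge1$ there are three kinds of pairs.
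\begin{itemize}
\item Pairs with $X=X'$ contribute at most $|\cF|^{-1}(2+e^{(rh-\eta/2)m})^m=o(1)$ to the average, by (F1).
\item For separated pairs, (b) and $\rho_L\le2$ give $B_i\le Ce^{hm/2}$ in every row. The product is $1+o(1)$.
\item For the other pairs, use (b), \eqref{eq:amp} and the spread property. All but $t$ factors are at most $2+\varphi(X,X')e^{-hm/(2L)}$, and the rest are $e^{O(m)}$. The product is at most
\[
e^{o(m^2)}\big(1+\varphi(X,X')^me^{-hm^2/(2L)}\big).
\]
The two terms contribute $o(1)$ by (F3) and (F2), respectively.
\end{itemize}
Hence $\E Z^2\le1+o(1)$, and $\Prb(Z=0)=o(1)$ uniformly in $y\in U$.

\textbf{Step 4: all targets.}
Let $\mathcal S_j\subset E^m$ consist of the outputs $(u_i(X,\mu_i))_i$, for $X\in\cF$ and $M\in\cA^m$, with arbitrary subset sums from small pools $0,\dots,j$ and single groups $1,\dots,j$ added in each row. Let
\[
U_j=U\setminus(\mathcal S_j+B^m),\qquad\beta_j=\vol U_j/\vol U .
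\]
The sets $U_j$ decrease. Step 3 and Fubini's theorem give $\E\beta_0=o(1)$.

For $j\ge1$, let $G_i$ be the vector that single group $j$ adds to row $i$. Let $\Omega_j$ be the event that all $\|G_i\|_\infty\le Q$. W.h.p.\ all $\Omega_j$ hold. Condition on the randomness that defines $\mathcal S_{j-1}$, and fix $y\in U_{j-1}$. Take a multiple $Q'$ of $\lambda$ in $[Q-2\lambda,Q-\lambda]$. On $\Omega_j$, choose $\ell_i$ uniformly among the $(2Q'/\lambda)^d$ points of $\Lambda$ with $y_i-G_i-\ell_i\in[-Q',Q')^d$, independently for each $i$. Put
\[
y_i'=y_i-G_i-\sigma_{ij}(\ell_i).
\]
Then $y'\in U$. By \eqref{eq:riemann}, the law of $y'$ restricted to $\Omega_j$ has density at most
\[
\big((1+O(m^{-3}))(2Q')^{-d}\big)^m\le2/\vol U .
\]
If $y'\notin U_{j-1}$, then $y\notin U_j$. Integrating over $y\in U_{j-1}$, the conditional expectation of $\beta_j\mathbf 1_{\Omega_j}$ is at most $2\beta_{j-1}^2$. So the conditional probability that $\Omega_j$ holds and $\beta_j>\beta_{j-1}^{3/2}$ is at most $2\beta_{j-1}^{1/2}$. Up to the first such failure, these bounds sum to $O(\beta_0^{1/2})$ when $\beta_0\le1/e$. Thus w.h.p.
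\[
\beta_J\le\exp(-1.5^J)\le e^{-m^4}<\vol(B^m)/\vol U ,
\]
since the last ratio is at least $e^{-Cm^2}$.

For any $y\in\frac12U$, the set $y+B^m$ lies in $U$ and is too large to lie in $U_J$. Therefore $y\in\mathcal S_J+2B^m$. Keep the units that form this element of $\mathcal S_J$ and discard the auxiliary vectors. The error in each row has norm at most $2\lambda+m^{-A-1}\le m^{-A}$, and its barred part lies in $\lambda V\subset V$. The mask has the stated form because $k=o(m)$.
\end{proof}

\subsection{Proof of Part (i)}\label{app:upper}

We may assume $\omega\ge1$. Choose parameters as follows.
\begin{itemize}
\item If $\Psi(p)=LH(p)$, take $q=p$, $r=L-1$ and $m'=m$.
\item Otherwise $p<1/2$ and $LH(p)<\log2=\Psi(p)$. Since $H(p)\ge2p\log2$, we have $2pL<1$. Take $q=1/2$, $r=0$ and $m'=\lfloor2pLm\rfloor$.
\end{itemize}
In both cases $ca<(r+1)\kappa H(q)$ and $\omega=o(\sqrt{m'})$.

Let $V$ consist of the points in the unit ball of $\bar E$ whose value at $z=1$ has norm at most $e^{-am}$. In weight pruning this value is the point itself. Then $\vol V\ge\gamma e^{-cam}$. Let $P\in\R^{m\times c}$ have rows that cycle through the standard basis of $\R^c$, and put
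\[
T=F+\omega'm^{L/2}(1-z)P,\qquad\omega'=\sqrt m\,\big(\omega/\sqrt{m'}\big)^{1/2}.
\]
We have $T(1)=F(1)$ and $m^{1/4}\le\omega'=o(\sqrt m)$. W.h.p.\ the rows of $T$ have norm at most $3\omega'm^{L/2}$. Proposition~\ref{prop:cover} holds for all targets at once, so it gives a mask that $(V,1)$-matches $T$. In the second case, apply this mask only to the first $m'$ rows of the last layer; the other rows of $F'$ then equal those of $F$. In both cases the rate is $p+o(1)$.

Now $\|F'(1)-F(1)\|\le\sqrt m\,e^{-am}$, so \eqref{eq:scale} gives $\varepsilon(\cC')\le e^{-am}$. The orthogonal projection $x\mapsto x^\circ$ commutes with convolution, and $\|(1-z)x^\circ\|\ge2\sin(\pi/D)\|x^\circ\|$. Using the first $m'$ rows,
\[
\|\cC(x)-\cC'(x)\|\ge\|(F'-F)x^\circ\|\ge\big(\gamma\omega'm^{L/2}-C\big)\sqrt{m'}\,\|x^\circ\|.
\]
By \eqref{eq:scale}, the relative feature error is at least $\gamma(\omega\sqrt{m'})^{1/2}\|x^\circ\|/\|x\|$. For large $m$ this is at least $\omega\|x^\circ\|/\|x\|$. \qed

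\subsection{Proof of Part (ii)}

Fix $v$ with $\kappa\Psi(p)<v<ca$. Let $\mathcal G_l$ be the event that all $c\times c$ minors of $X^l(1)$ are at least $m^{-C}$ in absolute value. It depends only on layers $0,\dots,l$. By \eqref{eq:det}, w.h.p.\ all $\mathcal G_l$ hold.

Fix a mask of rate $p+o(1)$, with intermediate filters $X'^l$. Put
\[
\Delta_l=X^l(1)-X'^l(1)\in\R^{m\times c},\qquad u_l=\min\{v,\lfloor\log\varphi(\Delta_l)\rfloor/m\}.
\]
The profile $(u_0,\dots,u_L)$ takes at most $m^C$ values. If $\varepsilon(\cC')\le e^{-am}$ and \eqref{eq:scale} holds, every $c\times c$ minor of $\Delta_L$ is at most $m^Ce^{-cam}$ in absolute value, so $u_L=v$. We exclude this by a union bound over masks and profiles.

\textbf{Probability of a profile.}
Call a row of layer $l\ge1$ \emph{heavy} if at least $t$ of its units are removed, and let $\theta_lm$ be the number of heavy rows. Given the earlier layers, the rows of $\Delta_l$ are independent, and row $i$ equals
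\[
\sum_{e\text{ removed}}w_{ie}(1)\,X^{l-1}_{j(e)}(1)+\sum_{e\text{ kept}}w_{ie}(1)\,(\Delta_{l-1})_{j(e)} .
\]
The scalars $w_{ie}(1)$ are independent Gaussians of variance at least one. On $\mathcal G_{l-1}$, the first sum shows that a heavy row has density at most $m^C$. Any other row keeps all units of one of the $t$ tuples that define $\varphi(\Delta_{l-1})$, so its density is at most $\varphi(\Delta_{l-1})$. This is at most $e^{u_{l-1}m+1}$ if $u_{l-1}<v$. If $u_{l-1}=v$, we use no bound for these rows.

By Lemma~\ref{lem:ball}, a given value of $u_l$ has conditional probability at most $e^{-I_lm^2+o(m^2)}$, where
\[
I_l=\theta_lu_l+(1-\theta_l)(u_l-u_{l-1})_+=(u_l-u_{l-1})_++\theta_l\min\{u_l,u_{l-1}\}.
\]
Put $u=\min_{0\le l\le L}u_l$ and $\Theta=\sum_{l=1}^L\theta_l\le L$. If $u_L=v$, then $\sum_lI_l\ge v-u+\Theta u$. Hence the probability that this profile occurs and all $\mathcal G_l$ hold is at most
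\[
\exp\big(-(v-u+\Theta u)m^2+o(m^2)\big).
\]

\textbf{Number of masks.}
Let $q$ be the fraction of units removed among all heavy rows. The pair $(\Theta,q)$ takes at most $m^C$ values. There are $e^{o(m^2)}$ choices for the set of heavy rows, the masks of the other rows and the mask of layer $0$. So at most $\exp(\kappa\Theta H(q)m^2+o(m^2))$ masks have a given $(\Theta,q)$.

The rate condition says that $\Theta q=Lp+o(1)$. Thus $q\ge p-o(1)$ and $\Theta\ge Lp-o(1)$. The first of these and the concavity of $H$ give
\[
H(q)\le\Psi(p)+o(1),\qquad\Theta H(q)\le LH(\Theta q/L)\le\Psi(p)+o(1).
\]

\textbf{Comparison.}
The quantity $v-u+\Theta u-\kappa\Theta H(q)$ is affine in $u\in[0,v]$. At $u=0$ it is at least $v-\kappa\Psi(p)-o(1)$. At $u=v$ it equals $\Theta(v-\kappa H(q))$, which is at least $Lp(v-\kappa\Psi(p))-o(1)$. It is therefore bounded below by a positive constant, and the union bound is at most $e^{-\gamma m^2}$. \qed

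\section{Proof of Theorem \ref{th:target}}\label{app:target}

Part (i) is Proposition~\ref{prop:cover} with $q=p$ and $r=L-1$.

For (ii), there are at most $e^{\kappa LH(p)m^2+o(m^2)}$ masks of rate $p+o(1)$. Each matches only targets with $\bar T\in\bar F'+V^m$. These sets have total volume at most $e^{-\eta m^2+o(m^2)}$. The barred targets include the product of $m$ unit balls of $\bar E$, whose volume is at least $e^{-Cm}$. So some target is not matched. \qed

\section{Proof of Theorem \ref{th:rate}}\label{app:rate}

For (i), use the argument of Appendix~\ref{app:upper} with $q=1/2$, $r=0$ and $m'=\lfloor pm\rfloor$. It needs only $m'\to\infty$, $\omega=o(\sqrt{m'})$ and $ca<\kappa\log2$. At most $\kappa mm'\le pN$ units are removed.

For (ii), let $\nu=\lfloor pN\rfloor=o(m)$, which bounds the number of kernels affected. We may assume $\nu\ge1$. Let $R^l$ be the removed part of $W^l$, and let $W'^l=W^l-R^l$. With $X^{-1}=I$,
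\begin{equation}\label{eq:tele}
F-F'=\sum_{l=0}^LW'^L\cdots W'^{l+1}R^lX^{l-1}.
\end{equation}
We bound the factors w.h.p., uniformly over masks.

\textbf{The pruned layers.}
For an $m\times m$ standard Gaussian matrix $(g_{ij})$ and unit vectors $x,y$, consider
\[
\max_{|S|\le m}\ \sum_{(i,j)\in S}|x_ig_{ij}y_j| .
\]
This is a $1$-Lipschitz function of $g$, and its mean is at most $\sqrt m$ by Cauchy--Schwarz. Apply Gaussian concentration and a union bound over $1/4$-nets for $x$ and $y$. W.h.p.\ every restriction of $g$ to at most $m$ entries has operator norm at most $C\sqrt m$. The same bound holds for $g$ itself. Summing over the $K$ kernel positions, every $W'^l$ with $l\ge1$ has operator norm at most $C\sqrt m$.

\textbf{The removed parts.}
Let $\psi(j)=j\log(em/j)$ and $\psi(0)=0$. On $[1,m]$ this function is increasing, $\psi(j)\ge\log m$ and $\psi(j)^2\le Cmj$. Consider $m$ independent standard Gaussian vectors of fixed dimension. The chi-square tail bound and $\binom mj\le e^{\psi(j)}$ show that, with probability at least $1-m^{-3}$, for all $j$ the squared norms of any $j$ of them sum to at most $C\psi(j)$.

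For $l\ge1$, apply this to the kernels in each row of $W^l$, and to the rows of $X^{l-1}$, whose covariance is at most $Cm^{l-1}I$. If row $i$ has $j_i$ affected kernels, Cauchy--Schwarz gives
\[
\|R^lX^{l-1}\|_F^2\le Cm^{l-1}\sum_i\psi(j_i)^2\le Cm^l\nu .
\]
Applied to the rows of $W^0$, the same fact gives $\|R^0\|_F^2\le C\psi(\nu)$.

By \eqref{eq:tele}, $\|\cC(x)-\cC'(x)\|\le Cm^{L/2}\sqrt{\psi(\nu)}\,\|x\|$. The claim follows from \eqref{eq:scale} and $\psi(\nu)/m\le Cpm\log(e/(pm))$. \qed

\end{document}
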